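\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\bV}{\overline{V}}
\newcommand{\eps}{\varepsilon}

\title{The price of self-financed maintenance for systems subject to shocks and progressive deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A system, initially new, deteriorates by compound Poisson shocks of intensity $\lambda$ and by state dependent wear. Its benefit rate is non-negative and non-decreasing in the state. Until total failure it can be repaired, at a fixed cost plus the increment of a non-decreasing function of the state. We ask how much of the optimal profit $V$, discounted at rate $\delta$, is lost when repairs must be paid from benefits already earned. The constrained optimum $W$ satisfies $W\geq V/\sqrt{1+2\lambda/\delta}$, whatever the wear and the shock sizes, and $V/W$ can be of order $\sqrt{\lambda/\delta}$. A policy with expected discounted repair cost $K$ beats $W$ by at most $\sqrt{2WK}$, and this constant is best possible. If savings earn interest at rate $\delta$, and $V$ is a fraction $v\in(0,1)$ of the value of a system that never deteriorates, then the constrained optimum is at least the fraction $v^2$. This is sharp for every $v$.
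\end{abstract}

\section{Introduction}

A toll bridge loses performance gradually, through corrosion and traffic, and suddenly, through floods and earthquakes. Junca \cite{Junca}, extending the pure shock model of \cite{JS}, treats the maintenance of such a system as an impulse control problem. The owner watches the performance level, collects a benefit that depends on it, and decides when and by how much to repair. Total failure is irreversible. That paper studies the value function through its HJB equation and proposes an $(\underline{s},\overline{s},S)$ policy: repair to $S$ when the level is in $[\underline{s},\overline{s}]$, and let the system die below $\underline{s}$.

The criterion in these works is expected discounted benefit minus cost, which presumes that any repair can be paid for. Suppose instead that the owner cannot borrow. An early shock may then call for a repair that the tolls collected so far do not cover, and the system may fail while the owner saves. How much of the value survives if maintenance has to pay for itself?

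Cash constraints have been studied in inventory control, where the emphasis is on survival and on the form of the optimal ordering rule \cite{Archibald,Chao,Katehakis}. Solvency games and their extension with interest \cite{Berger,Brazdil} concern the computation of survival probabilities and of the capital they require. We know of no bound on the lost profit that is uniform over the data of a maintenance model. The closest result is the ballot theorem of Tak\'acs \cite{Takacs}, extended to stationary processes by Kallenberg \cite{Kallenberg}. It implies that an insurer with no capital, premium rate $1$ and compound Poisson claims of mean rate $1-v$ stays solvent with probability $v$; see also \cite{AA}. The cash flow of a maintained system is not stationary, however. It is controlled and discounted, and it ends at a failure time that depends on the repairs.

Our goal is to answer the question for a system that starts new, at its maximal level $M$, under the monotonicity assumptions of Sections \ref{dynamics} and \ref{impulse}. Let $V$ be the unconstrained value. Let $W$ be the value when cumulative spending may never exceed cumulative benefits, and let $\hW\geq W$ be the value when savings also earn interest at the discount rate $\delta$. With $\lambda$ the shock intensity and $G$ the benefit rate, we prove
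\begin{equation}\label{summary}
W\geq\frac{V}{\sqrt{1+2\lambda/\delta}},\qquad J(\nu)\leq W+\sqrt{2WK(\nu)},\qquad \hW\geq\frac{\delta V^2}{G(M)}.
\end{equation}
Here $\nu$ is any policy, $J(\nu)$ is its expected discounted profit and $K(\nu)$ its expected discounted repair cost. The first bound is sharp up to a constant factor, and the constants in the other two are best possible. Each has a stronger form that also bounds the loss of an owner with an initial reserve.

The first bound separates the two kinds of deterioration. Wear may use up almost all the benefits, yet it does not enter the guarantee. For instance, with one shock every fifty years on average and $\delta=0.05$ per year, an owner without credit keeps at least $74\%$ of the value. The second bound implies that multiplying the benefits by $1+1/\sqrt2$ always makes up for the lack of credit. Dividing the repair costs by a constant, however large, does not always do so.

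We borrow two ideas. One is the decomposition of a path at its future minima, which underlies the ballot theorem. The other is the coupling by which a better system imitates a worse one, used in \cite[Proposition 3.3]{Junca}. For the first bound we also let the owner act as if a shock had occurred when none has. The proofs apply to arbitrary policies and use neither the existence nor the structure of an optimal one.

Sections \ref{dynamics} and \ref{impulse} contain the model and the imitation lemma. Section \ref{minima} analyses the future minima of the owner's account, and Section \ref{price} derives \eqref{summary}. The examples that show sharpness are in Section \ref{examples}, and Section \ref{future} lists some open questions.

\section{System dynamics}\label{dynamics}

The performance of a working system lies in $[m,M]$, where $m<M$. Between shocks it decreases at rate $c$, a positive, non-increasing Lipschitz function that we extend by $c(m)$ below $m$. Shocks arrive with intensity $\lambda\geq0$ and have independent sizes with distribution $F$ on $(0,\infty)$. No condition on the support of $F$ is needed.

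We will alter sequences of shocks, so we work on the canonical space. A \emph{scenario} is a finite or infinite sequence $\omega=\{(T_j,S_j)\}$ of shock times $0<T_1<T_2<\cdots$, with no finite accumulation point, and sizes $S_j\in(0,\infty]$. Let $\Omega$ be the set of scenarios and $\mathcal{F}_t$ the $\sigma$-field, not completed, generated by the shocks in $(0,t]$. We use two laws on $\Omega$.
\begin{itemize}
\item Under $\PP$ the shocks form a Poisson point process with intensity $\lambda\,dt\,F(ds)$. This is the law of the model.
\item Under $\Q$ there are, in addition, independent shocks of infinite size at rate $\delta$, the discount rate. We write $q=\lambda+\delta$ for the total rate and $F^*$ for the resulting size distribution.
\end{itemize}
Let $\omega\oplus_t\omega'$ consist of the shocks of $\omega$ in $(0,t]$ followed by those of $\omega'$ delayed by $t$. Conditional expectations given $\mathcal{F}_t$ are written $\E_t$ and $\EQ_t$. We always take the versions obtained by integrating over $\omega'$ in $\omega\oplus_t\omega'$, which are defined at every $(t,\omega)$.

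\begin{definition}
An \emph{aggravation} is a measurable map $\Gamma:\Omega\to\Omega$ such that
\begin{enumerate}
\item for each $t$, the shocks of $\Gamma\omega$ in $(0,t]$ depend only on those of $\omega$ in $(0,t]$;
\item each shock of $\omega$ occurs in $\Gamma\omega$ at the same time, with the same or a larger size.
\end{enumerate}
\end{definition}

A composition of aggravations is an aggravation. Besides the identity we need two examples. The map $\Gamma_\infty$ makes every shock infinite. For $u>0$ and $s\in(0,\infty]$, the map $\Gamma_{u,s}$ adds the shock $(u,s)$ if there is no shock in $(0,u]$, and otherwise changes nothing.

\section{Impulse control without credit}\label{impulse}

\begin{definition}
A \emph{policy} is a sequence $\nu=\{(\tau_i,\zeta_i)\}_{i\geq1}$ of stopping times $\tau_i\in(0,\infty]$ and $\mathcal{F}_{\tau_i}$-measurable amounts $\zeta_i\geq0$. In every scenario the times increase strictly while finite and tend to infinity, and no repair takes the level above $M$.
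\end{definition}

The controlled process and its time of total failure, at which it is stopped, are
\[
R_t=M-\int_0^tc(R_s)ds-\sum_{T_j\leq t}S_j+\sum_{\tau_i<t}\zeta_i,\qquad \tau=\inf\{t\geq0:R_t<m\}.
\]
Two scenarios that agree on $(0,t]$ receive the same repairs in $(0,t]$. Since $c>0$, we have $t<\tau$ exactly when $R\geq m$ on $[0,t]$ and $R_{t+}>m$. Hence $\{t<\tau\}\in\mathcal{F}_t$.

A repair from $r$ to $r+\zeta$ costs $C(r,\zeta)=H(r+\zeta)-H(r)+k$, where $k>0$ and $H$ is continuous and non-decreasing. The benefit rate $G\geq0$ is continuous and non-decreasing, with $G(M)>0$, and the discount rate is $\delta>0$. These assumptions hold throughout. The owner's account and its discounted version are the right-continuous processes
\[
X_t=\int_0^{t\wedge\tau}G(R_s)ds-\sum_{\tau_i\leq t,\ \tau_i<\tau}C(R_{\tau_i},\zeta_i),\qquad Y_t=\int_{(0,t]}e^{-\delta s}dX_s .
\]
The profit of $\nu$ is $J(\nu)=\E[Y_\infty]=B(\nu)-K(\nu)$, where
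\[
B(\nu)=\E\int_0^\tau e^{-\delta s}G(R_s)ds,\qquad K(\nu)=\E\sum_{\tau_i<\tau}e^{-\delta\tau_i}C(R_{\tau_i},\zeta_i).
\]
Under $\Q$ the first infinite shock ends all cash flows at an independent exponential time of rate $\delta$. Therefore
\begin{equation}\label{killing}
J(\nu)=\EQ[X_\infty],\qquad B(\nu)=\EQ\int_0^\tau G(R_s)ds.
\end{equation}

Let $V=\sup_\nu J(\nu)$. This is the value $V(M)$ of \cite{Junca}. Indeed, a new system needs no repair at time $0$ and simultaneous repairs can be merged. Conditions that hold almost surely can be enforced everywhere, at an arbitrarily small loss, by correcting the policy on a null set and stopping it after a large number of repairs.

\begin{definition}
The \emph{self-financed values} with reserve $a\geq0$, without and with interest on savings, are
\begin{align*}
W_a&=\sup\{J(\nu):\ a+X_t\geq0\text{ for all }t,\ \PP\text{-a.s.}\},\\
\hW_a&=\sup\{J(\nu):\ a+Y_t\geq0\text{ for all }t,\ \PP\text{-a.s.}\}.
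\end{align*}
We write $W=W_0$ and $\hW=\hW_0$.
\end{definition}

The objective is $J$ in both cases, and only the constraint differs. Integration by parts gives $a+Y_t=e^{-\delta t}(a+X_t)+\delta\int_0^te^{-\delta s}(a+X_s)ds$, so the first constraint implies the second. Doing nothing satisfies both. Thus
\begin{equation}\label{order}
0<W_a\leq\hW_a\leq V\leq\bV:=G(M)/\delta,
\end{equation}
where $\bV$ is the value of a system that never deteriorates. Both $W_a$ and $\hW_a$ are non-decreasing in $a$.

The next lemma says that the owner of a new system can copy any policy, from any point of its history, for as long as the money lasts.

\begin{lemma}\label{imitation}
Fix a policy $\nu$, an aggravation $\Gamma$, a reserve $a\geq0$ and a pair $(t,\omega)$ with $t<\tau(\omega)$. As functions of $\omega'\in\Omega$, let
\[
\tilde X_u=X_{t+u}(\omega\oplus_t\Gamma\omega')-X_t(\omega),\qquad \tilde Y_u=\int_{(0,u]}e^{-\delta s}d\tilde X_s,
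\]
and let $\sigma=\inf\{u:\tilde X_u<-a\}$ and $\hat\sigma=\inf\{u:\tilde Y_u<-a\}$. Then
\[
\EQ[\tilde X_{\sigma-}]\leq W_a,\qquad \E[\tilde Y_{\hat\sigma-}]\leq\hW_a,
\]
where the value at $\infty-$ is the limit at infinity.
\end{lemma}

\begin{proof}
Call $\tilde R_u=R_{t+u}(\omega\oplus_t\Gamma\omega')$, $u>0$, the virtual system, and let $\tilde\tau$ be its failure time. The real system starts at $M$ and receives the shocks $\omega'$. Whenever the virtual system is repaired to a level $y$ at a time $0<u<\sigma\wedge\tilde\tau$, raise the real system to $y$; if it is already above $y$, make a repair of size zero. Make no other repairs. Since $\tilde X$ decreases only by isolated jumps, the infimum defining $\sigma$ is attained when finite. So $\sigma$ is a stopping time and this rule is a policy $\nu'$.

The flow of $\dot r=-c(r)$ preserves order, and the virtual system receives every real shock with at least the same size. Hence the real level is at least the virtual one before $\sigma\wedge\tilde\tau$. As $G$ and $H$ are non-decreasing, the real system earns at least as much and pays at most as much for each repair. If $X'$ denotes its account, then $X'-\tilde X$ is non-decreasing on $[0,\sigma)$, and nothing is paid from time $\sigma$ on. It follows that $X'\geq-a$ and $X'_\infty\geq\tilde X_{\sigma-}$. By \eqref{killing}, $\EQ[\tilde X_{\sigma-}]\leq J(\nu')\leq W_a$. The same construction with $\hat\sigma$ and the discounted accounts gives the second inequality.
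\end{proof}

Let $L=-\inf_tX_t$ and $\hat L=-\inf_tY_t$ be the largest deficits of a policy with $J(\nu)>-\infty$. Apply the lemma with $t=0$ and $\Gamma$ the identity. We have $\{\sigma<\infty\}=\{L>a\}$, and on this event $X_\infty-X_{\sigma-}\leq X_\infty+a$. The same holds for $Y$, so
\begin{align}
(J(\nu)-W_a)^+&\leq\EQ\left[(X_\infty+a)^+1_{\{L>a\}}\right],\label{resX}\\
(J(\nu)-\hW_a)^+&\leq\E\left[(Y_\infty+a)^+1_{\{\hat L>a\}}\right].\label{resY}
\end{align}

\section{Future minima of the account}\label{minima}

If the account never again falls below its value at time $t$, then the policy is self-financed from $t$ on. A profitable policy has many such times, because the account moves upward continuously. The following form of the path identity behind the ballot theorem \cite{Takacs} makes this precise. It is proved in Appendix \ref{app}.

\begin{lemma}\label{path}
Let $x(t)=\int_0^tg(s)ds-\sum_{t_i\leq t}\kappa_i$, where $g\geq0$ is integrable, the times $t_i>0$ have no finite accumulation point, and the $\kappa_i\geq0$ are summable. For $0\leq u_0<u_1\leq\infty$ and any Borel function $f\geq0$,
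\[
\int_{u_0}^{u_1}g(t)\,1_{\{x\geq x(t)\text{ on }[t,u_1)\}}\,f(x(t))\,dt=\int_{\inf_{[u_0,u_1)}x}^{x(u_1-)}f(y)\,dy.
\]
\end{lemma}

For the rest of this section we fix a policy $\nu$ and work under $\Q$. Let
\[
\sigma_t=\inf\{s>t:X_s<X_t\},\qquad \theta_t=\min\{T_j:T_j>t\},\qquad D_t=\{\sigma_t\geq\theta_t\}.
\]
Thus $D_t$ is the event that an account opened at time $t$ is not overdrawn before the next shock. Lemma \ref{imitation} bounds the expected gain of such an account by $W$. Pretended shocks improve this bound by the factor $\EQ_t[1_{D_t}]$.

\begin{lemma}\label{next}
At every $(t,\omega)$ with $t<\tau(\omega)$,
\begin{align}
\EQ_t\left[(X_\infty-X_t)1_{\{\sigma_t=\infty\}}\right]&\leq W\,\EQ_t[1_{D_t}],\label{next1}\\
\EQ_t\left[(X_{\theta_t-}-X_t)1_{D_t}\right]&\leq W\,\EQ_t[1_{D_t}].\label{next2}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi_1(\omega')$ and $\xi_2(\omega')$ be the two non-negative variables on the left, evaluated at $\omega\oplus_t\omega'$. An infinite shock freezes the account, so $\xi_2=\xi_1\circ\Gamma_\infty$. Let $\xi$ be either variable. In Lemma \ref{imitation} with $a=0$ we have $\tilde X_{\sigma-}\geq\tilde X_\infty1_{\{\sigma=\infty\}}$, and therefore
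\begin{equation}\label{aggr}
\EQ[\xi\circ\Gamma]\leq W\quad\text{for every aggravation }\Gamma.
\end{equation}

Let $h\in(0,\infty]$ be the value of $\sigma_t-t$ in the scenario with no shocks after $t$. The event $D_t$ occurs exactly when the first shock of $\omega'$ comes no later than $h$. Hence $\EQ_t[1_{D_t}]=1-e^{-qh}$, and $\xi=0$ if the first shock comes after $h$.

Let $\psi(u,s)$ be the expectation of $\xi$ when the first shock is $(u,s)$ and the later ones are Poisson as under $\Q$. Put
\[
\Psi(u)=\int_0^uqe^{-qz}\int\psi(z,s)F^*(ds)\,dz,
\]
so that $\Psi(h)=\EQ[\xi]\leq W$. Taking $\Gamma=\Gamma_{u,s}$ in \eqref{aggr} gives
\[
\Psi(u)+e^{-qu}\psi(u,s)\leq W\quad\text{for all }u,s.
\]
Integrating over $s$, we get $\Psi+\Psi'/q\leq W$ almost everywhere, that is, $(e^{qu}\Psi)'\leq qWe^{qu}$. Since $\Psi$ is absolutely continuous and $\Psi(0)=0$, we conclude that $\Psi(h)\leq W(1-e^{-qh})$.
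\end{proof}

Now define
\[
B^*(\nu)=\EQ\int_0^\tau G(R_t)1_{D_t}\,dt .
\]
If repairs are paid from the most recent earnings first, then $B^*$ counts the earnings that are still unspent when the next shock arrives. These amount to at most $W$ per shock.

\begin{lemma}\label{effective}
$B^*(\nu)\leq\min\{B(\nu),\ (1+\lambda/\delta)W\}$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{killing}. Put $T_0=0$. By Lemma \ref{path} with $g(t)=G(R_t)1_{\{t<\tau\}}$ and $f=1$, the interval $[T_j,T_{j+1})$ contributes
\[
Z_j=X_{T_{j+1}-}-\inf_{[T_j,T_{j+1})}X
\]
to the integral that defines $B^*$. This is zero if $T_j\geq\tau$.

Fix the history up to $T_j$, with $T_j<\tau$. In the scenario with no further shocks, set $t_0=T_j$ and $t_{i+1}=\sigma_{t_i}$ as long as $t_i<\infty$. The finite $t_i$ with $i\geq1$ are times of repairs before failure, so the sequence reaches or tends to infinity. On $\{t_i<T_{j+1}\leq t_{i+1}\}$ the infimum in $Z_j$ equals $X_{t_i}$. Given $T_{j+1}>t_i$, this event is $D_{t_i}$. So \eqref{next2} at time $t_i$ yields
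\[
\EQ\left[Z_j1_{\{t_i<T_{j+1}\leq t_{i+1}\}}\,\middle|\,\mathcal{F}_{T_j}\right]\leq W\,\Q\left(t_i<T_{j+1}\leq t_{i+1}\,\middle|\,\mathcal{F}_{T_j}\right).
\]
Summing over $i$ gives $\EQ[Z_j]\leq W\,\Q(T_j<\tau)$. If $T_j<\tau$, the first $j$ shocks are finite, which has probability $(\lambda/q)^j$. Finally, $\sum_{j\geq0}(\lambda/q)^j=1+\lambda/\delta$.
\end{proof}

\begin{proposition}\label{master}
If $J=J(\nu)\geq W$, then
\[
J^2+W^2+2\int_0^\infty(J-W_a)^+da\leq2W B^*(\nu).
\]
\end{proposition}

\begin{proof}
Let $\ell=J-W\geq0$. Under $\Q$ the failure time is almost surely finite, so Lemma \ref{path} applies to $X$ on $[0,\infty)$. For each path take
\[
f(y)=(X_\infty-y)^+\ \text{ if }y<\ell,\qquad f(y)=W\ \text{ if }y\geq\ell.
\]
Separating the negative from the positive levels, we obtain
\begin{equation}\label{ident}
\int_0^\tau G(R_t)1_{\{\sigma_t=\infty\}}f(X_t)\,dt=\int_0^\infty(X_\infty+a)^+1_{\{L>a\}}da+\int_0^{X_\infty^+}f(y)\,dy.
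\end{equation}

On $\{t<\tau\}$ we have $\EQ_t[1_{\{\sigma_t=\infty\}}f(X_t)]\leq W\,\EQ_t[1_{D_t}]$. This is \eqref{next1} when $X_t<\ell$, and it follows from $\{\sigma_t=\infty\}\subset D_t$ when $X_t\geq\ell$. By Tonelli's theorem, the left side of \eqref{ident} has expectation at most $WB^*(\nu)$.

By \eqref{resX}, the first term on the right has expectation at least $\int_0^\infty(J-W_a)^+da$. For the second term,
\[
\int_0^{X_\infty^+}f(y)\,dy\geq\ell X_\infty-\frac{\ell^2}{2}+W(X_\infty-\ell).
\]
Indeed, this is an equality if $X_\infty\geq\ell$. Otherwise the left side is $\frac12(X_\infty^+)^2\geq\ell X_\infty-\frac12\ell^2$ and the last term is negative. By \eqref{killing}, the lower bound has expectation $\ell J-\frac12\ell^2+W^2=\frac12(J^2+W^2)$.
\end{proof}

\section{The price of self-financing}\label{price}

The two bounds on $B^*$ give the first two inequalities in \eqref{summary}. Recall that the system starts at $M$.

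\begin{theorem}\label{frequency}
We have
\[
V^2+2\int_0^\infty(V-W_a)\,da\leq\left(1+\frac{2\lambda}{\delta}\right)W^2 .
\]
In particular $W\geq V/\sqrt{1+2\lambda/\delta}$, and $W=V$ if there are no shocks.
\end{theorem}

\begin{proof}
If $V=W$, the integral vanishes and the claim is clear. Otherwise take policies with $W\leq J(\nu)\uparrow V$. Apply Proposition \ref{master} with $B^*(\nu)\leq(1+\lambda/\delta)W$, and pass to the limit by monotone convergence.
\end{proof}

\begin{theorem}\label{cost}
Every policy $\nu$ with $J(\nu)\geq W$ satisfies
\begin{equation}\label{costineq}
(J(\nu)-W)^2+2\int_0^\infty(J(\nu)-W_a)^+da\leq2WK(\nu).
\end{equation}
In particular $J(\nu)\leq W+\sqrt{2WK(\nu)}$ for every policy.
\end{theorem}

\begin{proof}
Use $B^*(\nu)\leq B(\nu)=J(\nu)+K(\nu)$ in Proposition \ref{master}, and subtract $2WJ(\nu)$ from both sides.
\end{proof}

By \eqref{order}, both theorems remain true with $\hW$ and $\hW_a$ in place of $W$ and $W_a$. In the next statement, brackets indicate the benefit function, all other data being fixed.

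\begin{corollary}\label{markup}
If $\beta=1+1/\sqrt2$, then $W[\beta G]\geq V[G]$.
\end{corollary}

\begin{proof}
Write $W'=W[\beta G]$. Suppose that some policy has profit $J=B-K>W'$ for the benefit $G$. For the benefit $\beta G$ its profit is $J'=J+B/\sqrt2$. Theorem \ref{cost} gives
\[
\tfrac12B^2<(J'-W')^2\leq2W'K\leq2JK\leq\tfrac12(J+K)^2=\tfrac12B^2,
\]
which is impossible.
\end{proof}

\subsection{Savings that earn interest}

With interest there is also a bound that involves neither the shock intensity nor the repair costs.

\begin{theorem}\label{square}
With $\bV=G(M)/\delta$,
\begin{equation}\label{squareineq}
V^2+2\int_0^\infty(V-\hW_a)\,da\leq\bV\,\hW .
\end{equation}
Consequently $\hW/\bV\geq(V/\bV)^2$ and, for all $a\geq0$,
\[
V-\hW_a\leq\frac{V(\bV-V)}{\bV+2a}\leq\frac{\bV}{4}.
\]
\end{theorem}

\begin{proof}
We work under $\PP$, with a policy such that $J=J(\nu)\geq0$. Its discounted costs are almost surely summable. Lemma \ref{path} for the path $Y$ and $f(y)=(Y_\infty-y)^+$ gives
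\begin{multline*}
\int_0^\tau e^{-\delta t}G(R_t)\,(Y_\infty-Y_t)1_{\{Y\geq Y_t\text{ on }[t,\infty)\}}\,dt\\
=\frac12(Y_\infty^+)^2+\int_0^\infty(Y_\infty+a)^+1_{\{\hat L>a\}}da .
\end{multline*}
In Lemma \ref{imitation} take $a=0$ and $\Gamma$ the identity. Since $Y_{t+u}-Y_t=e^{-\delta t}\tilde Y_u$, on $\{t<\tau\}$ we have
\[
\E_t\left[(Y_\infty-Y_t)1_{\{Y\geq Y_t\text{ on }[t,\infty)\}}\right]\leq e^{-\delta t}\hW .
\]
So the left side of the identity has expectation at most $\hW G(M)/(2\delta)$. By Jensen's inequality and \eqref{resY}, the right side has expectation at least $\frac12J^2+\int_0^\infty(J-\hW_a)^+da$. Letting $J\uparrow V$ proves \eqref{squareineq}.

The loss $\ell_a=V-\hW_a$ is non-increasing in $a$. Hence \eqref{squareineq} implies $V^2+2a\ell_a\leq\bV(V-\ell_a)$, which is the last claim.
\end{proof}

\begin{remark}
Suppose that $\nu$ is an $(\underline{s},\overline{s},S)$ policy with $J(\nu)\geq0$. The self-financed policies used in this proof then form a one-parameter family. The owner pretends that the system starts at some level $r$, follows the thresholds, and lets the system die at the first bill that the pretended account cannot cover. The supremum of their profits over $r$ is at least $J(\nu)^2/\bV$.
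\end{remark}

\begin{remark}
The system has to start new. If it starts close enough to $m$, it fails before it has earned $k$, so its self-financed value is close to zero. With credit it is still worth at least $V-C(m,M-m)$.
\end{remark}

\section{Examples}\label{examples}

We give two families of systems. In both we bound $\hW$ from above, so by \eqref{order} the same upper bounds hold for $W$.

\subsection{Frequent shocks}

In the first family each shock forces a prompt repair, and the account approximates the classical risk process with interest. Let $n>0$ and $v,\eta\in(0,1)$. Take
\[
[m,M]=[0,4],\quad G=1,\quad H=0,\quad \delta=1,\quad \lambda=n,\quad k=(1-v)/n .
\]
All shocks have size $2$. The rate $c$ equals $1/\eta$ on $[0,2]$, equals $\eta$ on $[3,4]$, and is affine in between. Note that $\bV=1$.

\begin{lemma}\label{riskexample}
As $\eta\to0$, with $n$ and $v$ fixed,
\[
v-o(1)\leq V\leq v+\frac2n+o(1),\qquad \hW\leq\left(v+\sqrt{2/n}\right)^2+\frac2n+o(1).
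\]
\end{lemma}

\begin{proof}
The policy that restores the level $4$ after each shock has $\tau\geq1/\eta$. For this policy
\begin{equation}\label{restore}
B\geq1-e^{-1/\eta},\qquad K\leq nk=1-v,
\end{equation}
which gives the lower bound on $V$.

Now take any policy. Let $\gamma$ be the first $T_j$, $j\geq2$, with $T_j-T_{j-1}\leq2\eta$, and put $\rho=\tau\wedge\gamma$. Almost surely $\gamma\to\infty$ as $\eta\to0$. A shock leaves the level at most $2$. So if $T_j+2\eta<\rho$, there is a repair in $[T_j,T_j+2\eta]$, and these intervals are disjoint. At most two shocks fall in $[\rho-2\eta,\rho]$. Since $\E\sum_{T_j\leq\rho}e^{-T_j}=n\,\E[1-e^{-\rho}]$, we get
\[
K\geq e^{-2\eta}(1-v)\,\E[1-e^{-\rho}]-2k,\qquad B\leq\E[1-e^{-\rho}]+\E[e^{-\gamma}].
\]
Hence, uniformly over policies,
\begin{equation}\label{Jrho}
J\leq v\,\E[1-e^{-\rho}]+2/n+o(1).
\end{equation}
This proves the upper bound on $V$.

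Suppose in addition that $Y\geq0$. Define
\[
U_t=1-e^{-t}-k\sum_{T_j\leq t}e^{-T_j},\qquad\sigma=\inf\{t:U_t<0\}.
\]
For $t+2\eta<\rho$, the repairs found above give $0\leq Y_{t+2\eta}\leq1-e^{-2\eta}+e^{-2\eta}U_t$. Therefore $\rho\leq\sigma+2\eta$ outside the event $\{\sigma<\infty,\ U_\sigma\geq1-e^{2\eta}\}$. This event does not depend on the policy, and its probability tends to zero because $U_\sigma<0$ when $\sigma<\infty$. By \eqref{Jrho},
\[
\hW\leq v\,\E[1-e^{-\sigma}]+2/n+o(1).
\]

The process $N_t=U_t-v(1-e^{-t})$ has independent centred increments, and $\E[N_\infty^2]=nk^2/2\leq1/(2n)$. Optional stopping gives
\[
v\,\E[1-e^{-\sigma}]=\E[U_\sigma]\leq\E[U_\infty1_{\{\sigma=\infty\}}].
\]
Let $Z=U_\infty-\inf_tU_t$. The process $U_{t+\cdot}-U_t$ has the law of $e^{-t}U$, so Lemma \ref{path} with $f(y)=(U_\infty-y)^+$ yields
\[
\tfrac12\E[Z^2]=\int_0^\infty e^{-2t}\,\E[U_\infty1_{\{\sigma=\infty\}}]\,dt=\tfrac12\E[U_\infty1_{\{\sigma=\infty\}}].
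\]
Finally, $Z\leq v+\sup_t|N_\infty-N_t|$, and $N_\infty-N_t$ is a reversed martingale. Doob's inequality gives $\|Z\|_2\leq v+2\|N_\infty\|_2\leq v+\sqrt{2/n}$.
\end{proof}

\begin{proposition}\label{sharp1}
\begin{enumerate}
\item[(i)] For each $n>0$ there is a system with $\lambda/\delta=n$ and $V>\frac17\sqrt n\,\hW$.
\item[(ii)] For each $v\in(0,1)$ there is a sequence of systems with $V/\bV\to v$ and $\hW/\bV\to v^2$.
\item[(iii)] For each $\beta\in[1,4/3)$ there is a system with $\hW[\beta G]<V[G]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is trivial for $n\leq4$. For $n>4$ take $v=2/\sqrt n$. The bound on $\hW$ in Lemma \ref{riskexample} becomes $(8+4\sqrt2)/n+o(1)$, and $8+4\sqrt2<14$.

For (ii), let $n\to\infty$ and let $\eta\to0$ fast enough. The lemma gives $V\to v$ and $\limsup\hW\leq v^2$, while $\hW\geq V^2$ by Theorem \ref{square}.

For (iii), take the same sequence with $v=1/2$, and let $G=1/\beta$. Then $\hW[\beta G]\to1/4$, whereas \eqref{restore} gives $\liminf V[G]\geq1/\beta-1/2>1/4$.
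\end{proof}

\subsection{A shock that can be survived only early}

In the second family a shock is fatal unless it comes before the system has worn appreciably, when the owner has earned very little. Fix $p>1$ and let $\eps>0$ be small. Take
\[
[m,M]=[0,2],\quad G=c=1,\quad\delta=\eps,\quad\lambda=1-\eps,\quad k=\eps^3 .
\]
All shocks have size $2-\eps$. The function $H$ has slope $p$ on $[0,\eps]$, slope $0$ on $[\eps,1]$ and slope $\eps^{-2}$ on $[1,2]$. Let $\nu^*$ be the $(0,\eps,1)$ policy, which repairs to level $1$ whenever the level is in $[0,\eps]$. The constants in $O(\cdot)$ below depend only on $p$.

\begin{proposition}\label{sharp2}
For small $\eps$ the policy $\nu^*$ is optimal, with
\[
V=1+\eps+O(\eps^2),\qquad K(\nu^*)=\tfrac12p\eps^2+O(\eps^3),
\]
and
\begin{equation}\label{Wa}
\hW_a\leq1+\frac{a}{p-1}+O(\eps^2)\qquad\text{for }0\leq a\leq(p-1)\eps .
\end{equation}
For $\nu=\nu^*$, the three terms of \eqref{costineq} equal $\eps^2$, $(p-1)\eps^2$ and $p\eps^2$, up to $O(\eps^3)$. The same is true with $\hW$ and $\hW_a$ in place of $W$ and $W_a$.
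\end{proposition}

\begin{proof}
Under $\nu^*$ the system never fails by wear. It survives the first shock exactly when $T_1\leq\eps$, at the cost $pT_1+k$, and it never survives the second. The other repairs cost $k$ each, and their expected number is bounded. Since $\lambda+\delta=1$,
\[
B(\nu^*)=1+\lambda(1-e^{-\eps}),\qquad K(\nu^*)=\lambda p\int_0^\eps te^{-t}dt+O(\eps^3).
\]
This gives the stated expansions once $\nu^*$ is known to be optimal.

To verify optimality, set $\varphi=0$ on $(-\infty,0)$ and define $\varphi$ continuously on $[0,2]$ by
\begin{align*}
\varphi(r)&=\varphi(\eps)-p(\eps-r)&&\text{on }[0,\eps],\\
\varphi(r)&=1-ke^{\eps-r}/(1-e^{\eps-1})&&\text{on }[\eps,2-\eps],\\
\varphi'(r)&=1-\varphi(r)+\lambda\varphi(r-2+\eps)&&\text{on }[2-\eps,2].
\end{align*}
For small $\eps$ we have $\varphi\geq0$, and $\varphi'\leq2<\eps^{-2}$ on $[1,2]$. So $\varphi-H$ is constant on $[0,\eps]$, increases by $k$ on $[\eps,1]$ and decreases on $[1,2]$. Thus no repair raises $\varphi$ by more than its cost, and the repairs of $\nu^*$ raise it by exactly their cost. Moreover,
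\[
1-\varphi'(r)-\varphi(r)+\lambda\varphi(r-2+\eps)
\]
vanishes almost everywhere on $(\eps,2)$ and equals $1-p-\varphi(r)<0$ on $(0,\eps)$. By Dynkin's formula, $Y_t+e^{-\delta t}\varphi(R_{t+})1_{\{t<\tau\}}$ is a supermartingale under every policy with $K<\infty$; failure by wear only adds a downward jump. Under $\nu^*$ it is a martingale. Hence $V=\varphi(2)=J(\nu^*)$.

To prove \eqref{Wa}, take a policy with $a+Y\geq0$. Its total spending in $[0,t]$ is at most $b(t)=e^{\eps t}(a+t)$. Each unit of repair above level $1$ costs $\eps^{-2}$, so
\[
R_{t+}\leq1+(1-t)^+1_{\{t<T_1\}}+\eps^2b(t).
\]
We work on the event $\{T_2\leq1/\eps\}$, where $\eps^2b(t)=O(\eps)$ for $t\leq T_2$. The second shock is then fatal. Suppose that the first one is survived. This requires $R_{T_1-}\geq2-\eps$, so $T_1=O(\eps)$, and in turn $R_{T_1}\leq\eps-T_1+O(\eps^3)$.

Let $t^*\geq T_1$ be the first time at which the system fails or is repaired to a level at least $\eps$. Below level $\eps$ each unit of repair costs $p$. Hence for $T_1\leq t<t^*$,
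\[
0\leq R_{t+}\leq\eps-t+b(t)/p+O(\eps^3).
\]
As $p>1$, there is a constant $A$, depending only on $p$, such that $T_1\leq A\eps$ and the right side is negative at $t=A\eps$. So $t^*\leq A\eps$. If the system does not fail at $t^*$, the right side must be at least $\eps$ at $t=t^*$. Since $b(t^*)=a+t^*+O(\eps^3)$, this forces $T_1\leq t^*\leq t_\eps$ for a deterministic $t_\eps=a/(p-1)+O(\eps^3)$.

We have shown that on $\{T_2\leq1/\eps\}$ we always have $\tau\leq T_2$, and $\tau\leq\max\{T_1,A\eps\}$ unless $T_1\leq t_\eps$. Therefore
\begin{align*}
J\leq B&\leq\E\int_0^{T_1}e^{-\delta t}dt+\E\left[(A\eps-T_1)^+\right]\\
&\quad+\E\left[1_{\{T_1\leq t_\eps\}}\int_{T_1}^{T_2}e^{-\delta t}dt\right]+\frac{\PP(T_2>1/\eps)}{\eps}.
\end{align*}
The first term is $1$, the second is $O(\eps^2)$, the third is at most $t_\eps$ and the fourth is exponentially small. This proves \eqref{Wa}.

It follows that, up to $O(\eps^3)$, the two terms on the left of \eqref{costineq} are at least $\eps^2$ and $(p-1)\eps^2$, while the right side is at most $p\eps^2$. This holds for both kinds of account. By Theorem \ref{cost}, all three estimates are equalities up to $O(\eps^3)$.
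\end{proof}

Thus neither coefficient on the left of \eqref{costineq} can be increased. Taking $p$ close to $1$ shows that the constant $2$ in $\sqrt{2WK}$ is best possible, even for optimal policies of $(\underline{s},\overline{s},S)$ type.

The example also shows that Corollary \ref{markup} has no analogue for costs. Fix any $\beta>1$ and multiply $H$ and $k$ by $\beta$. The resulting system has value at least $B(\nu^*)-\beta K(\nu^*)=1+\eps-\beta\,O(\eps^2)$. With its costs divided by $\beta$ and no credit, it is worth at most $1+O(\eps^2)$, which is smaller for small $\eps$.

\begin{remark}
In \cite{Junca} the functions $G$ and $H$ are increasing and the support of $F$ contains $[0,M-m]$. These restrictions do not allow better bounds. In either example, replace $G$ by $G-\alpha(M-r)$ and $H$ by $H+\alpha r$, and add independent shocks, uniform on $(0,M-m)$, at rate $\alpha$. This does not increase $V$ or $\hW_a$: condition on the added shocks and imitate as in Lemma \ref{imitation}. On the other hand, the explicit policies above, stopped at the first added shock, have benefits and costs that converge to the original ones as $\alpha\to0$.
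\end{remark}

\section{Conclusions and future work}\label{future}

For a new system, the worst-case ratio between the values with and without credit is of order $\sqrt{1+\lambda/\delta}$, and wear alone creates no need for credit. The loss is also bounded, with best possible constants, in terms of the expected repair cost and, when savings earn interest, in terms of $V$ and $G(M)/\delta$.

We leave three questions open. The smallest factor on the benefits that always makes up for the lack of credit lies in $[4/3,\,1+1/\sqrt2]$, by Corollary \ref{markup} and Proposition \ref{sharp1}. Is it $4/3$? As $\lambda/\delta\to\infty$, the supremum of $(V/W)\sqrt{\delta/\lambda}$ is asymptotically between $1/7$ and $\sqrt2$, and we have not determined the exact constant. Finally, the proof of Theorem \ref{square} uses the interest on savings, and we do not know whether $W\geq V^2/\bV$ holds without it.

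\appendix

\section{Proof of Lemma \ref{path}}\label{app}

\begin{proof}
For $t\in[u_0,u_1)$ let $\mu(t)=\inf_{[t,u_1)}x$. This function is non-decreasing and tends to $x(u_1-)$ as $t\uparrow u_1$. Cut $[u_0,u_1)$ at the times $t_i$. On each piece $[s,s')$ the function $x$ is non-decreasing and absolutely continuous. On that piece $\mu=\min\{x,\mu(s')\}$ if $s'<u_1$, and $\mu=x$ if $s'=u_1$. In the first case $\mu(s')\leq x(s')\leq x(s'-)$, so $\mu$ is continuous at $s'$.

Hence $\mu$ is locally absolutely continuous. Since $g=0$ almost everywhere on a level set of $x$, we have $\mu'=g\,1_{\{x=\mu\}}$ almost everywhere. The left side of the identity is therefore $\int_{u_0}^{u_1}f(\mu(t))\mu'(t)\,dt$, and the substitution $y=\mu(t)$ gives the right side.
\end{proof}

\end{document}
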